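# A Short Proof of the Distributed 2-Approximation for the Semi-matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-matching in a bipartite graph $G=(V,U,E)$ assigns each client from $U$ to an adjacent server from $V$, and a server with $d$ clients contributes $\binom{d+1}{2}$ to its cost. Czygrinow, Hańćkowiak, Szymańska, and Wawrzyniak proved that a $(1+\frac1\alpha)$-approximation of the minimum cost, where $\alpha=\max\{1,\frac12(\frac{|U|}{|V|}+1)\}$, can be found deterministically in $O(\Delta^5)$ rounds of the *LOCAL* model. Here $\Delta$ is the maximum degree of a server and is known to all vertices. We give a short, self-contained proof of this result using a different algorithm, which repeats one greedy step. The analysis consists of two elementary inequalities. It gives the same ratio under the same assumptions, in $O(\Delta^2\log(\Delta+1))$ rounds.

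## 1 Introduction

Throughout, $G=(V,U,E)$ is a finite bipartite graph with a set $V$ of *servers* and a nonempty set $U$ of *clients*, in which every client has a neighbor. We write $\Delta$ for the maximum degree of a server. The degrees of the clients are not restricted.

A *semi-matching* is a set $M\subseteq E$ containing exactly one edge at each client. We denote by $M(u)$ the server that $M$ joins to the client $u$, and by $d_M(v)$ the number of clients that $M$ joins to the server $v$. If each client needs one unit of time, then the sum of the completion times is

$$\operatorname{cost}(M)=\sum_{v\in V}\bigl(1+2+\dots+d_M(v)\bigr)=\sum_{v\in V}\binom{d_M(v)+1}{2}.$$

We fix an *optimal* semi-matching $M^*$, that is, one of minimum cost.

The model of computation is the *LOCAL* model, as in [3]. Each vertex of $G$ is a processor which has a unique identifier and knows $\Delta$. In a synchronous round it may exchange messages with its neighbors and compute locally. Time is measured in rounds.

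### 1.1 Related Work

Harvey, Ladner, Lovász, and Tamir [9] introduced the term semi-matching and gave polynomial sequential algorithms for the problem. The distributed $(1+\frac1\alpha)$-approximation in $O(\Delta^5)$ rounds is the main theorem of Czygrinow, Hańćkowiak, Szymańska, and Wawrzyniak [3] (see also the journal paper [4]). Their algorithm SemiMatch finds a *non-swappable* semi-matching, one that cannot be improved by moving a single client. It has three nested loops and a subroutine for maximal sets of disjoint paths. Its analysis uses five lemmas to follow how improving paths appear and disappear. The ratio is then derived by decomposing an auxiliary digraph into trails.

Brandt, Keller, Rybicki, Suomela, and Uitto [2] gave a more modular route to non-swappable semi-matchings, based on a token dropping game. It takes $O(C\Delta^4)$ rounds, where $C$ is the maximum degree of a client, and it relies on [3] for the ratio. They also asked whether a 2-approximation can be found in $o(\Delta)$ rounds by avoiding non-swappable semi-matchings. We do avoid them, but we do not reach that running time.

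Our proof uses three known ideas.

- Best-response dynamics can become nearly optimal long before reaching an equilibrium, because in a state far from optimal the players' possible gains have a large sum. See Awerbuch, Azar, Epstein, Mirrokni, and Skopalik [1] and Roughgarden [10].
- Proposing the best available transfer and accepting the best proposal is the max-neighbor strategy for load balancing [5]. Deterministic versions, in which a vertex may send and receive in the same step, appear in [6, 8].
- Removing clients from a server with $d$ clients saves at most $d$ per client, and adding clients costs at least $d+1$ per client (Fact 1 below). For a recent use of this standard observation on semi-matchings see [7, Lemma 1].

What we add is Theorem 2, which bounds the error of an *arbitrary* semi-matching with a factor $1-\frac1\Delta$ to spare. This margin lets a greedy process stop after a number of steps depending only on $\Delta$, with no loss in the ratio.

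### 1.2 Main Result

We prove the following theorem.

**Theorem 1.** *Let $G=(V,U,E)$ be a finite bipartite graph without isolated clients, and let the maximum degree $\Delta$ in $V$ be known to all vertices. The deterministic algorithm* BestMove *(Sec. 2.2) runs in $O(\Delta^2\log(\Delta+1))$ rounds and returns a semi-matching $M$ with*

$$\operatorname{cost}(M)\le \operatorname{cost}(M^*)+|U|\le\Bigl(1+\frac1\alpha\Bigr)\operatorname{cost}(M^*),\qquad\text{where }\alpha=\max\Bigl\{1,\frac12\Bigl(\frac{|U|}{|V|}+1\Bigr)\Bigr\}.$$

This is Theorem 1 of [3] with BestMove in place of SemiMatch and with a smaller time bound. We do not claim that the output is non-swappable. That property is an intermediate step in [3], and doing without it is what shortens the proof.

### 1.3 Organization

In Section 2.1 we show that the error of a semi-matching is controlled by the total amount that its clients could save by moving individually. In Section 2.2 we show that one greedy step saves at least a $1/\Delta^2$ fraction of this amount, and we deduce Theorem 1. The proofs use no results from the cited papers.

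## 2 Main Algorithm

The algorithm and its analysis both rest on one quantity, the gain of a client.

### 2.1 Notation and Gains

**Definition 1.** *Let $M$ be a semi-matching. The* target *$t_M(u)$ of a client $u$ is a neighbor of $u$ with the smallest value of $d_M$. The* gain *of $u$ is*

$$g_M(u)=\max\bigl\{0,\ d_M(M(u))-d_M(t_M(u))-1\bigr\}.$$

*For $X\subseteq U$ we put $g_M(X)=\sum_{u\in X}g_M(u)$.*

Here and below, a vertex breaks ties by a fixed order of its neighbors. The gain is the largest decrease in cost that can be obtained by moving $u$ alone. We set

$$\lambda=1-\frac1\Delta .$$

**Theorem 2.** *Every semi-matching $M$ in $G$ satisfies*

$$\operatorname{cost}(M)-\operatorname{cost}(M^*)\le\lambda\bigl(|U|+g_M(U)\bigr).$$

The proof needs only the following fact.

**Fact 1.** *If $x,y\ge0$ are integers and $p$ is a real number with $x\le p\le x+1$, then*

$$\binom{x+1}{2}-\binom{y+1}{2}\le p\,(x-y).$$

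*Proof.* If $y\le x$, the left side is the sum of the $x-y$ numbers $y+1,\dots,x$, each at most $p$. If $y>x$, it is minus the sum of the $y-x$ numbers $x+1,\dots,y$, each at least $p$. ∎

*Proof (of Theorem 2).* Give each server $v$ the price

$$p(v)=1+\lambda\, d_M(v)=d_M(v)+1-\frac{d_M(v)}{\Delta}.$$

Since $0\le d_M(v)\le\Delta$, we have $d_M(v)\le p(v)\le d_M(v)+1$. Applying Fact 1 at each server and then summing over clients instead of servers, we get

$$
\begin{aligned}
\operatorname{cost}(M)-\operatorname{cost}(M^*)
&\le\sum_{v\in V}p(v)\bigl(d_M(v)-d_{M^*}(v)\bigr)\\
&=\sum_{u\in U}\bigl(p(M(u))-p(M^*(u))\bigr)\\
&=\lambda\sum_{u\in U}\bigl(d_M(M(u))-d_M(M^*(u))\bigr).
\end{aligned}
$$

The server $M^*(u)$ is a neighbor of $u$, so $d_M(M^*(u))\ge d_M(t_M(u))$. Hence the term of $u$ in the last sum is at most $1+g_M(u)$. ∎

To turn an additive error into a ratio we use the lower bound of [3, Fact 1], whose proof we include.

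**Fact 2.** *Every semi-matching $M$ in $G$ satisfies $\operatorname{cost}(M)\ge\alpha|U|$.*

*Proof.* As $\sum_v d_M(v)=|U|$, we have $\operatorname{cost}(M)=\frac12\bigl(\sum_v d_M(v)^2+|U|\bigr)$. The sum of squares is at least $|U|$ because the degrees are integers, and at least $|U|^2/|V|$ by the Cauchy–Schwarz inequality. ∎

### 2.2 An Approximation Algorithm and Its Analysis

BestMove starts from an arbitrary semi-matching. In each iteration every server nominates its client of largest gain, and then every server accepts the best of the nominees who want to move to it. A server with no candidate in a step does nothing in that step.

**Algorithm 1.** BestMove

1. Every client picks a neighbor. Let $M$ be the resulting semi-matching.
2. **for** $i=1$ **to** $T=\lceil 2\Delta^2\ln\Delta\rceil$ **do**
3. &emsp;Every client $u$ computes $t_M(u)$ and $g_M(u)$.
4. &emsp;Every server $v$ *nominates* one client of largest gain in $\{u\in U: M(u)=v,\ g_M(u)>0\}$. Let $N$ be the set of nominated clients.
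5. &emsp;Every server $v$ *accepts* one client of largest gain in $\{u\in N: t_M(u)=v\}$. Let $A$ be the set of accepted clients.
6. &emsp;Update $M$ by moving all clients of $A$ to their targets simultaneously.
7. **end for**
8. **return** $M$

The next theorem measures the progress made in one iteration.

**Theorem 3.** *If an iteration of steps 3–6 turns $M$ into $M'$, then*

$$\operatorname{cost}(M')\le\operatorname{cost}(M)-\frac{g_M(U)}{\Delta^2}.$$

*Proof.* The sets in step 4 partition the clients of positive gain, and the sets in step 5 partition $N$. Each of these sets consists of neighbors of one server, so it has at most $\Delta$ elements. The client chosen from it therefore carries at least a $1/\Delta$ fraction of its total gain. Thus

$$g_M(A)\ge \frac{g_M(N)}{\Delta}\ge \frac{g_M(U)}{\Delta^2}.$$

In step 6 a server $v$ loses at most one client and receives at most one. Charge $-d_M(v)$ for a departure from $v$ and $d_M(v)+1$ for an arrival at $v$. If at most one of these occurs, the charge equals the change in $v$'s term of the cost. If both occur, the charge is $1$ and the change is $0$. So the total change is at most the total charge:

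$$\operatorname{cost}(M')-\operatorname{cost}(M)\le\sum_{u\in A}\bigl(d_M(t_M(u))+1-d_M(M(u))\bigr)=-g_M(A).$$

The equality holds because every client in $A$ has positive gain. Together the two displays give the theorem. ∎

*Proof (of Theorem 1).* Clients move only to their neighbors, so $M$ is always a semi-matching. Put

$$\Phi(M)=\operatorname{cost}(M)-\operatorname{cost}(M^*)-\lambda|U|.$$

Theorem 2 gives $\Phi(M)\le\lambda\, g_M(U)\le g_M(U)$. By Theorem 3, each iteration therefore satisfies

$$\Phi(M')\le\Phi(M)-\frac{g_M(U)}{\Delta^2}\le\Bigl(1-\frac1{\Delta^2}\Bigr)\Phi(M),$$

whatever the sign of $\Phi(M)$. Initially $\Phi(M)\le\operatorname{cost}(M)\le\Delta|U|$, as every completion time is at most $\Delta$. Since $0\le1-\Delta^{-2}\le e^{-1/\Delta^2}$, the semi-matching $M$ returned after $T\ge2\Delta^2\ln\Delta$ iterations has

$$\Phi(M)\le e^{-T/\Delta^2}\,\Delta|U|\le\frac{|U|}{\Delta}=(1-\lambda)|U|.$$

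This says that $\operatorname{cost}(M)\le\operatorname{cost}(M^*)+|U|$. By Fact 2, $|U|\le\operatorname{cost}(M^*)/\alpha$, which gives the ratio.

It remains to count rounds. In step 3 the clients report to their current servers, and the servers send $d_M$ to all their neighbors. In step 4 the clients send their gains to their current servers, which reply. In step 5 the nominees send their gains to their targets, which reply. Step 6 is local. With one last round to tell the servers the result, the algorithm takes $6T+1=O(\Delta^2\log(\Delta+1))$ rounds. ∎

**Remark 1.** A semi-matching $M$ is non-swappable exactly when $g_M(U)=0$. So Theorem 2 and Fact 2 also show, without a decomposition into trails, that every non-swappable semi-matching is a $(1+\frac1\alpha)$-approximation. This is Theorem 2 of [3].
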